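# Acceptance Rates under Automated Annotation: A Counterexample and Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that make decisions about people are often retrained on data that they labeled themselves, while the people being classified adjust their features in order to be accepted. The main theorem of Xie and Zhang (NeurIPS 2024) states that the acceptance rate then rises strictly in every round. This paper looks for a simple proof. We first find that the theorem cannot be proved at full strength, because it is false. Under the exact learning that it assumes, a short averaging argument shows that the classifier never changes, so the acceptance rate rises once and then stays constant. This proves the theorem with a weak inequality and identifies every case of equality. We then recover the strict inequality for a different learner, a logistic model whose intercept is refitted, provided that the initial acceptance rate exceeds the share of positive human labels. When it is below that share, the acceptance rate falls in the first round.

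## 1 Introduction

When a machine learning model decides who is hired, admitted or given a loan, applicants have a reason to adapt to it. *Strategic classification* studies this behavior [2, 3]. If human labels are scarce, the model may also label the adapted applicants and be retrained on the result [4]. Xie and Zhang [1] combined the two effects. Their main result concerns the acceptance rate $a_t$ in round $t$.

**Claim** ([1, Thm. 3.3]). *If the hypothesis class learns the training distribution perfectly, and the true and human label probabilities are continuous and increasing in each feature, then $a_t>a_{t-1}$ for every $t\ge1$.*

To see why this is plausible, consider a lender. Applicants just below its cutoff improve until they reach it, and they enter the training data as positive examples. The share of positive labels grows, which suggests that the next model will be more lenient. However, every new positive model label lies at a point that the lender already accepts. Such labels can move the cutoff only if the learner lets them influence its predictions elsewhere.

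We therefore ask: 1) How does $a_t$ evolve under the hypotheses of the Claim? 2) Is there a natural learner for which strict increase holds and has a short proof?

The argument in [1] uses an auxiliary lemma and a simultaneous induction on four statements. Each of our two proofs is an induction on a single statement. The first adapts a known observation about self-training, that a model has no reason to disagree with its own labels [5, 6]. App. A discusses earlier work further. Our contributions are these:

1. We prove that exact learning gives $a_0<a_1=a_2=\cdots$ (Sec. 3.1). The strict inequality in the Claim thus fails for every $t\ge2$, and the weak inequality is the most that can be proved.
2. We prove strict increase under intercept refitting, subject to one inequality in round 0, and show that the conclusion fails when that inequality is reversed (Sec. 3.2). This result changes the hypotheses of the Claim.
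3. We give an explicit counterexample to the Claim with uniform features, and evaluate the round-0 inequality for Gaussian features (Sec. 4).

## 2 Problem Formulation

The model is that of [1]. In each round, new agents arrive with features $X\sim P_X$. The law $P_X$ has a density that is positive on an open connected set $\Omega\subseteq\mathbb R^d$ and zero outside it. The classifier in round $t$ is $f_t=\mathbf 1(h_t\ge\theta)$, where $h_t$ takes values in $[0,1]$ and $0<\theta<1$. Classifiers are linear, meaning that each has the form $\mathbf 1(w^\top x\ge\tau)$ with $w\ne0$. We call $w^\top x$ the *score* and $\tau$ the *threshold*.

**Agent best response.** Agents in round 0 keep their features, so $X_0=X$. In round $t\ge1$, an agent presents a point $X_t$ that maximizes
$$x'\mapsto f_{t-1}(x')-(x'-X)^\top B(x'-X),$$
where $B$ is positive semidefinite. Ties are broken by a fixed measurable rule.

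Suppose $f_{t-1}=\mathbf 1(w^\top x\ge\tau)$, and define the *reach* $r\in(0,\infty]$ by $r^{-2}=\min\{v^\top Bv:w^\top v=1\}$. The least cost of raising the score by $u$ is $(u/r)^2$. Hence, almost surely, $f_{t-1}(X_t)=1$ exactly when $w^\top X\ge\tau-r$. If $B$ is positive definite, then $r=(w^\top B^{-1}w)^{1/2}$, and the response turns a score $z$ into
$$\rho_\tau(z)=\begin{cases}\tau&\text{if }\tau-r\le z<\tau,\\ z&\text{otherwise.}\end{cases}\tag{1}$$
The tie at $z=\tau-r$ has probability zero.

**Human-annotated samples.** These have a fixed law $D^o$, under which $X\sim P_X$ and the label is 1 with probability $\eta(X)$. The function $\eta$ may be biased. We write $\bar q_0=\mathbb E\,\eta(X)$.

**Model-annotated samples.** Those collected in round $t$ have the law $M^t$ of $(X_t,f_t(X_t))$.

**Retraining process.** Training starts with $N>0$ human-annotated samples. Each round adds $N$ model-annotated and $K\ge0$ human-annotated samples. So $f_t$ is learned from the distribution $D^t$ given by
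$$n_tD^t=(N+tK)\,D^o+N\sum_{s<t}M^s,\qquad n_t=(t+1)N+tK.\tag{2}$$
Like the proofs in [1], we work with $D^t$ itself and neglect sampling error. Prop. 3 and App. B.1 address finite samples.

**Acceptance rate.** We study $a_t=\mathbb E f_t(X_t)$, and assume throughout that $0<a_0<1$. Write
$$f_0=\mathbf 1(w^\top x\ge\tau_0),\qquad Z=w^\top X,\qquad G(c)=\mathbb P(Z\ge c),$$
and let $r$ be the reach for this $w$. The range $w^\top\Omega$ of $Z$ is an open interval, and each of its nonempty open subintervals has positive probability. Therefore
$$G(c')>G(c)>G(c'')\quad\text{whenever } c'<c<c''\text{ and }0<G(c)<1.\tag{3}$$

## 3 Dynamics of the Acceptance Rate

We consider two alternative assumptions on the learner.

**Assumption E** (Exact learning). For every $t$, we have $h_t(x)=D^t_{Y|X}(1|x)$ for $D^t_X$-almost every $x$.

This is Assumption 3.1 of [1] in the form in which it is used there [1, App. G.2–G.3]. App. B.1 shows that its literal wording does not imply the Claim either.

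**Assumption I** (Intercept refitting). The matrix $B$ is positive definite, $0<\bar q_0<1$ and $\theta=1/2$. The vector $w$ is fixed, and $h_t(x)=\sigma(w^\top x-\tau_t)$, where $\sigma(u)=1/(1+e^{-u})$ and $\tau_t$ solves
$$\mathbb E_{(x,y)\sim D^t}\big[y-\sigma(w^\top x-\tau_t)\big]=0.\tag{4}$$

Equation (4) is the first-order condition for minimizing the logistic loss over the intercept, a standard way to update a risk model [7]. Neither theorem below needs continuity or monotonicity of the label probabilities.

### 3.1 Exact learning: one increase, then none

At any point $x$, the training labels are a mixture of human labels, with mean $\eta(x)$, and model labels. As long as the classifier has not changed, the model labels equal $f_0(x)$. The numbers $\eta(x)$ and $f_0(x)$ lie on the same side of $\theta$, and so does every average of them. The classifier therefore never changes.

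**Theorem 1** (Evolution of $a_t$ under exact learning). *Under Assumption E, $f_t=f_0$ for all $t$, and*
$$a_0<a_1=a_2=\cdots=G(\tau_0-r).$$

The proof is in App. C.1. Since $X_t$ has the same law for all $t\ge1$, the share $q_t$ of truly qualified agents is also constant from round 1 on. Under Assumption E, the inequality $q_{t+1}\le q_t$ of [1, Thm. 3.5] thus holds with equality, without its convexity conditions.

### 3.2 Intercept refitting: an increase in every round

A learner that refits its intercept lowers the threshold when the new labels exceed its predictions on average. After such a drop, each agent either gains a positive label, or keeps its label and presents a score that is no higher than before. Both outcomes preserve the excess of labels over predictions, so one drop causes the next.

**Theorem 2** (Evolution of $a_t$ under intercept refitting). *Under Assumption I:*

1. *If $a_0>\bar q_0$, then $a_t\ge a_{t-1}$ for all $t\ge1$, strictly unless $a_{t-1}=1$. In particular, if $\Omega=\mathbb R^d$, then $a_t>a_{t-1}$ for all $t\ge1$.*
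2. *If $a_0=\bar q_0$, the same conclusions hold for all $t\ne2$, and $a_2\ge a_1$.*
3. *If $a_0<\bar q_0$, then $a_1<a_0$.*

The proof is in App. C.2. It places no restriction on $K/N$ or on the shape of the feature density. Strict increase also survives sampling over any fixed horizon, as we prove in App. C.3.

**Proposition 3.** *Suppose Assumption I holds, $a_0>\bar q_0$ and $\Omega=\mathbb R^d$. Let $\hat a_t$ be the expected acceptance rate when (4) is solved on the accumulated sample in place of $D^t$. For fixed $T$ and $K/N$, we have $\hat a_0<\hat a_1<\dots<\hat a_T$ for all large $N$.*

## 4 Examples

**Uniform data.** Take the uniform setting of [1, App. E] with unbiased annotators. Here $X$ is uniform on $(0,1)^2$, the true and human label probabilities both equal $(x_1+x_2)/2$, $B=5I$ and $\theta=1/2$. Let the hypothesis class consist of all measurable $h$ with values in $[0,1]$ for which $\{h\ge1/2\}$ is a closed half-space.

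Then $f_0=\mathbf 1(x_1+x_2\ge1)$. By (5) below, each training posterior, extended by $f_0$ outside the square, belongs to this class. So Assumption E can be met in every round, and all hypotheses of the Claim hold. The reach is $r=\sqrt{2/5}$, and Thm. 1 gives
$$a_0=\tfrac12,\qquad a_t=1-\tfrac12\Big(1-\sqrt{2/5}\Big)^2\approx0.932\quad(t\ge1)$$
for all $N$ and $K$. This refutes the Claim. It also refutes [1, Prop. 3.4], according to which $a_t\to1$ when $K/N$ is small.

**Gaussian data.** Let $P_X$ be a nondegenerate Gaussian and let Assumption I hold. Denote the density and mean of $Z$ by $p$ and $m$. By (4), $\bar q_0=\mathbb E\,\sigma(Z-\tau_0)$. Since $1-\sigma(u)=\sigma(-u)$,
$$a_0-\bar q_0=\int_0^\infty\sigma(-u)\,\big[p(\tau_0+u)-p(\tau_0-u)\big]\,du.$$
The bracket has the sign of $m-\tau_0$. So does $\bar q_0-1/2$, because $\mathbb E\,\sigma(Z-m)=1/2$. By Thm. 2, the acceptance rate rises strictly in every round if $\bar q_0>1/2$, and it falls in round 1 if $\bar q_0<1/2$.

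## 5 Conclusion & Limitations

Under exact learning, retraining leaves the classifier fixed, and the acceptance rate rises only when agents first respond. Under intercept refitting, one drop in the threshold forces a drop in every later round.

We have not proved the Claim as printed, since Sec. 4 disproves it. Thm. 1 keeps its hypotheses and corrects its conclusion. Thm. 2 keeps its conclusion and changes its hypotheses. The experiments in [1] refit all logistic weights by stochastic gradient descent on finite samples, and they report growth even in a Gaussian case with $\bar q_0<1/2$. Neither theorem covers that learner, and we do not dispute those experiments.

## A Related Work

**Strategic classification.** The response rule (1) is standard [2, 3], and the discontinuities that such responses create are studied in [8]. The retraining model and the question are due to Xie and Zhang [1]. So is the idea that strategic responses reinforce leniency, which Thm. 2 makes precise for one learner. We know of no other proof of the Claim and of no earlier correction.

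**Self-training.** It has long been observed that self-training by risk minimization with the 0–1 loss leaves the solution unchanged [5, Ch. 1]. Related statements for unregularized margin losses appear in [6, Sec. 3.4] and [9]. The idea behind Thm. 1 comes from this literature. Our addition is to apply it to the process of [1], where agents change which points receive model labels but not the labeling rule.

**Bias amplification during retraining.** Without strategic agents, the mixture (2) is due to Taori and Hashimoto [4]. They show by example that a Bayes classifier can inflate the share of a label, and they bound amplification in terms of a calibration error. The quantity $a_0-\bar q_0$ in Thm. 2 is a signed version of that error for the initial model.

## B Additional Discussions

### B.1 Other readings of the learning assumption

As worded, Assumption 3.1 of [1] only requires the hypothesis class to contain each posterior $D^t_{Y|X}(1|\cdot)$, and $a_t$ is an expectation over finite samples. The Claim fails under this reading too. In the uniform example, restrict the class to those $h$ with $\mathbf 1(h\ge1/2)=\mathbf 1(x_1+x_2\ge1)$. Whichever member is selected from whichever sample, the classifier is $f_0$. A random training point therefore has the law (2), whose posterior is still in the class, and again $a_2=a_1$.

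One might instead require exact learning by continuous functions. But
$$D^1_{Y|X}(1|x)=\frac{(N+K)\eta(x)+Nf_0(x)}{2N+K}$$
jumps across the decision boundary when $\eta$ is continuous. That requirement can never be met, so the Claim would be vacuous. In particular, logistic regression is not an exact learner for this process.

### B.2 Where the original argument fails

Three steps in [1, App. G.3] are invalid.

- Lemma G.2 asserts that the posterior is nondecreasing in $t$ at every point. In the uniform example, at points with $x_1+x_2<1-r$, it equals $(N+tK)\eta(x)/n_t$, which strictly decreases.
- Lemma G.1 infers a change in the classifier from a rise in the posterior. This requires the posterior to cross $\theta$, which by (5) it never does.
- The first step of Lemma G.2 sets $a_0=\bar q_0$. This equates $\mathbb P(\eta(X)\ge\theta)$ with $\mathbb E\,\eta(X)$, and the two differ in general.

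## C Derivations and Proofs

### C.1 Proof of Theorem 1

Since $D^0=D^o$, we have $f_0=\mathbf 1(\eta\ge\theta)$ almost everywhere on $\Omega$. Let $t\ge1$ and suppose $f_0=\dots=f_{t-1}$. Let $\lambda(x)$ be the conditional probability that a draw from $D^t$ with features $x$ is human-annotated. Every model label at $x$ equals $f_0(x)$, so
$$D^t_{Y|X}(1|x)=\lambda(x)\,\eta(x)+\big(1-\lambda(x)\big)f_0(x).\tag{5}$$
For almost every $x\in\Omega$, the numbers $\eta(x)$ and $f_0(x)$ are both at least $\theta$ or both below $\theta$, and their average (5) lies on the same side. As $P_X$ is a component of $D^t_X$, Assumption E gives $f_t=f_0$ almost everywhere on $\Omega$.

Because $0<a_0<1$, the set $\Omega$ contains a ball centered on the decision boundary of $f_0$. The two closed half-spaces agree almost everywhere on this ball, so they coincide. Hence $f_t=f_0$ for all $t$.

For $t\ge1$, agents thus respond to $f_0$ and are judged by $f_0$. So $a_t=G(\tau_0-r)$, which exceeds $a_0=G(\tau_0)$ by (3). ∎

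### C.2 Proof of Theorem 2

We realize all rounds with the same initial score $Z$. Put
$$Z_0=Z,\qquad Z_t=\rho_{\tau_{t-1}}(Z)\ \ (t\ge1),\qquad Y_t=\mathbf 1(Z_t\ge\tau_t).$$
Then $a_t=\mathbb EY_t$ and $Z\le Z_t\le Z+r$. Define the total residual
$$R_t(\tau)=n_t\,\mathbb E_{D^t}\big[y-\sigma(w^\top x-\tau)\big].$$
It is continuous and strictly increasing in $\tau$. It takes both signs because $D^t$ contains both labels, so $\tau_t$ is its unique zero. By (2), $R_{t+1}=R_t+b_t$, where
$$b_t(\tau)=N\,\mathbb E\big[Y_t-\sigma(Z_t-\tau)\big]+K\big(\bar q_0-\mathbb E\,\sigma(Z-\tau)\big).$$
Since $b_t(\tau_t)=R_{t+1}(\tau_t)$ and $b_t(\tau_{t+1})=-R_t(\tau_{t+1})$,
$$\tau_t-\tau_{t+1},\quad b_t(\tau_t),\quad b_t(\tau_{t+1})\quad\text{all have the same sign.}\tag{6}$$
In particular, $\tau_0-\tau_1$ has the sign of $b_0(\tau_0)=N(a_0-\bar q_0)$.

**Lemma 4.** *If $t\ge1$ and $\tau_t\le\tau_{t-1}$, then $b_t(\tau)\ge b_{t-1}(\tau)$ for all $\tau$. The inequality is strict if $a_t>a_{t-1}$.*

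**Proof.** We compare the residual $Y_s-\sigma(Z_s-\tau)$ at $s=t-1$ and at $s=t$.

- Suppose $Y_{t-1}=1$. Then $Z+r\ge Z_{t-1}\ge\tau_{t-1}$, so $Z_t=\max(Z,\tau_{t-1})$. Hence $Y_t=1$ and $Z_t\le Z_{t-1}$, and the residual does not decrease.
- Suppose $Y_{t-1}=Y_t=0$. An agent who moves in round $t$ reaches $\tau_{t-1}\ge\tau_t$ and is accepted. So $Z_t=Z\le Z_{t-1}$, and the residual does not decrease.
- Suppose $Y_{t-1}=0$ and $Y_t=1$. The residual changes from negative to positive.

Now take expectations. The last case has probability $a_t-a_{t-1}$. ∎

If $\tau_t<\tau_{t-1}$, then Lemma 4 and (6) give $b_t(\tau_t)\ge b_{t-1}(\tau_t)>0$. Applying (6) again,
$$\tau_t<\tau_{t-1}\ \Longrightarrow\ \tau_{t+1}<\tau_t.\tag{7}$$
Also, whenever $\tau_t\le\tau_{t-1}$, an agent is accepted exactly when it can reach $\tau_{t-1}$ or already clears $\tau_t$. In that case
$$a_t=G(c_t),\qquad c_t=\min(\tau_t,\ \tau_{t-1}-r).\tag{8}$$
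Set $c_0=\tau_0$, so that $a_0=G(c_0)$.

1. If $a_0>\bar q_0$, then $\tau_1<\tau_0$. By (7) the thresholds strictly decrease, so $c_0>c_1>c_2>\cdots$. The conclusion follows from (8) and (3). When $\Omega=\mathbb R^d$, we have $G(c_t)<1$ for all $t$, so every step is strict.
2. If $a_0=\bar q_0$, then $\tau_1=\tau_0$ and $a_1=G(\tau_0-r)>a_0$. Lemma 4 gives $b_1(\tau_1)>b_0(\tau_1)=0$, so $\tau_2<\tau_1$. By (7), $c_0>c_1\ge c_2>c_3>\cdots$, and we conclude as before.
3. If $a_0<\bar q_0$, then $\tau_1>\tau_0$. Agents who move stop at $\tau_0$ and are rejected, so $a_1=G(\tau_1)<a_0$ by (3). ∎

### C.3 Proof of Proposition 3

Let $\hat R_t$ be the sum of residuals over the sample, and let $\hat\tau_t$ be its zero (or 0 if all labels agree). With $K/N$ fixed, $R_t/N$ does not depend on $N$. We show by induction that $\hat R_t(\tau)/N\to R_t(\tau)/N$ in probability for each $\tau$. Since $\hat R_t$ is increasing, applying this at $\tau_t\pm\varepsilon$ gives $\hat\tau_t\to\tau_t$ in probability.

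The case $t=0$ is the law of large numbers. Suppose the statement holds up to round $t$. Given the past, the next batch has independent residuals bounded by 1. By Chebyshev's inequality, their sum differs from its conditional mean by $o(N)$ in probability.

Agents who respond to a threshold $u$ and are judged by a threshold $v<u$ have acceptance rate $G(\min(v,u-r))$ and mean prediction $\mathbb E\,\sigma(\rho_u(Z)-\tau)$. Both are continuous in $(u,v)$, because $Z$ has no atoms. For $t\ge1$, App. C.2 gives $\tau_t<\tau_{t-1}$, so these formulas apply to $(\hat\tau_{t-1},\hat\tau_t)$ with probability tending to 1. For $t=0$, the two quantities are $G(\hat\tau_0)$ and $\mathbb E\,\sigma(Z-\tau)$. In both cases the conditional mean, divided by $N$, tends to $b_t(\tau)/N$ in probability. This completes the induction.

The same continuity and bounded convergence give $\hat a_t\to a_t$ for each $t$. The finitely many strict inequalities $a_0<\dots<a_T$ therefore persist for large $N$. ∎
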